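# The Deterministic Query Complexity of Learning Real and Complex Closed Signal Flow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many queries a deterministic learner needs to identify a *closed signal flow graph* over $\mathbb R$ or $\mathbb C$ whose minimal number of registers $n$ is unknown. For every feasible budget of membership queries we find the exact worst-case number of equivalence queries, and give an algorithm that attains it for all $n$ at once. In total $2n+\sqrt{8n}+1$ queries suffice, and the constant $\sqrt8$ cannot be lowered. The lower bounds hold even if the learner has unlimited computing power, is told the index of a counterexample, and may compose the black box with known graphs. With both composition and randomness, the excess over $2n$ can be made to grow arbitrarily slowly.

## 1. Introduction

A *signal flow graph* (SFG) is a circuit of adders, copiers, scalar multipliers and registers, in which feedback is allowed (Shannon, 1942). It is *closed* (a cSFG) if it has no input and one output. Such graphs produce exactly the streams that satisfy a linear recurrence, and the number of registers needed is the *order* of the shortest recurrence (Rutten, 2008).

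Piotrovskaya, Lobski and Zanasi (2024) proposed learning a cSFG from two kinds of queries. A membership query returns one element of the stream. An equivalence query tells whether a hypothesis is right, without giving a counterexample. On a stream of order $n\ge1$, their algorithm makes $2n$ membership queries and at most $n$ equivalence queries. They observe that doubling the observation table brings the latter number down to $O(\log n)$. We ask how far these counts can be improved.

The difficulty is that the learner does not know $n$. After reading $1,1,2,3$, the only candidate of order at most two is the Fibonacci stream. But the target could be $1,1,2,3,4,5,\dots$, of order three. The learner must either risk an equivalence query or read on, and each further confirming element rules out just one more order. One might hope that a distant element, or a carefully designed measurement, would rule out many orders at once.

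Our contribution is to show that no deterministic learner over $\mathbb R$ or $\mathbb C$ can profit from such measurements in the worst case. This yields the exact trade-off between the two kinds of queries (Theorem 9), of which the following are instances.

| Membership queries allowed | Equivalence queries necessary and sufficient |
|---|---|
| $2n+s$ | $\lfloor n/(s+1)\rfloor+1$ |
| $2n+\lfloor\sqrt{2n}\rfloor$ | $\sqrt{2n}+O(1)$ |
| $3n$ | $\lfloor\log_2(n+1)\rfloor+1$ |
| $\lfloor cn\rfloor$, for fixed $c>2$ | $\log_{c-1}n+O(1)$ |
| $2n+n^2$ | $\log_2\log_2 n+O(1)$ |

The second row gives at most $2n+\sqrt{8n}+1$ queries in total, and no deterministic learner achieves a smaller coefficient of $\sqrt n$ (Theorem 13). Over algebraically closed fields of any characteristic, this remains so even if a query may evaluate any polynomial in the elements of the stream (Theorem 14).

We also consider randomised learners. With the original queries and $O(n)$ of them in expectation, $\Omega(\log n)$ equivalence queries are needed over every field (Theorem 16). Over $\mathbb R$ or $\mathbb C$, a learner that may attach one randomly weighted feedback loop to the black box escapes both this bound and the $\sqrt n$ term (Theorem 17).

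The closest earlier work is the algorithm of Berlekamp (1968) and Massey (1969), which recovers a stream from $2n$ elements when $n$ is known. Our algorithm is theirs with a rule for when to submit a hypothesis. The main new ingredient is the matching adversary.

Equivalence queries without counterexamples appear in Angluin (1988). With two or more letters they do not suffice to learn automata from polynomially many queries; see Wißmann (2026) for a formalised proof. With counterexamples, lower bounds and trade-offs are known for deterministic automata (Balcázar et al., 1994; Kruger et al., 2023), and lower bounds for weighted word and tree automata (Bisht et al., 2006; Marušić and Worrell, 2015). To our knowledge, the exact trade-off was not known for cSFGs, or equivalently for weighted automata on one letter.

## 2. Preliminaries

We collect standard facts about streams and graphs, for which see Rutten (2008), and then fix the query model.

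### 2.1. Rational Streams

Let $k$ be a field. The *order* $\operatorname{ord}\sigma$ of a stream $\sigma=(\sigma_0,\sigma_1,\dots)\in k^\omega$ is the least $n$ for which there are $a_0,\dots,a_{n-1}\in k$ with
$$\sigma_{j+n}=\sum_{i<n}a_i\sigma_{j+i}\qquad\text{for all }j\ge0 .$$
The zero stream has order $0$, and streams of finite order are called *rational*. The order equals the dimension of the span of the shifts of $\sigma$. It is also the least size of a square matrix $A$ with $\sigma_j=u^{\mathsf T}A^jv$ for some vectors $u,v$.

If $c_1,\dots,c_n$ are nonzero and $\lambda_1,\dots,\lambda_n$ are distinct, then $\sigma_j=\sum_ic_i\lambda_i^j$ has order exactly $n$. It determines the pairs $(c_i,\lambda_i)$ up to permutation.

**Lemma 1 (cf. Massey, 1969).** *If two distinct streams of orders $\ell$ and $\ell'$ agree on their first $N$ elements, then $\ell'\ge N-\ell+1$.*

*Proof.* Their difference is nonzero and has order at most $\ell+\ell'$. Hence it cannot begin with $\ell+\ell'$ zeros. ∎

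### 2.2. Signal Flow Graphs

For $n\ge1$, a stream has order at most $n$ if and only if a cSFG with $n$ registers produces it. The graph can be read off from the recurrence and the first $n$ elements. We therefore identify a hypothesis with its stream.

An SFG with one input, one output and registers initialised to zero multiplies its input by a rational stream, in the sense of convolution. Every rational stream arises in this way. By plugging the black box into such a graph and reading one output element, a learner can measure any finite linear combination of the $\sigma_j$. We encode such a combination by a polynomial $w=\sum_jw_jz^j\in k[z]$ and write
$$\langle w,\sigma\rangle=\sum_jw_j\sigma_j .$$

### 2.3. Learners

**Definition 2 (Oracles).** Let $\sigma$ be the target stream.

- The *basic oracle* answers a *membership query* $j$ with $\sigma_j$. It answers an *equivalence query* $h$ with "yes" if $h=\sigma$, and with "no" otherwise.
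- The *strong oracle* answers a *linear query* $w\in k[z]$ with $\langle w,\sigma\rangle$. It answers an equivalence query $h$ with "yes" if $h=\sigma$, and otherwise with an index $j$ of its choice such that $h_j\ne\sigma_j$.

The basic oracle is that of Piotrovskaya et al. (2024). A membership query is the linear query $z^j$. The value of $\sigma$ at a counterexample is not supplied, and costs one such query.

A *deterministic learner* is any function that chooses the next query from the previous answers. It need not be computable or continuous, and its hypotheses may have any order. For every rational target and all truthful answers, it must receive "yes" after finitely many queries. We count this last query.

A learner *has budget* $m:\mathbb N\to\mathbb N$ if it makes at most $m(n)$ membership (or linear) queries on every target of order $n$. Lower bounds for the strong oracle apply in particular to the basic one.

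## 3. The Learning Algorithm

In this section $k$ is any field, and $m$ satisfies $m(n)\ge2n$ for all $n$. We first define the quantity that will turn out to be the optimal number of equivalence queries.

**Definition 3 (Thresholds).** The *thresholds* of $m$ are
$$n_0=0,\qquad n_{i+1}=\min_{\ell\ge n_i}\bigl(m(\ell)-\ell+1\bigr).$$
They increase strictly. We write $E_m(n)$ for the number of indices $i\ge0$ with $n_i\le n$.

If $m(n)-n$ is nondecreasing, the recursion is simply $n_{i+1}=m(n_i)-n_i+1$.

The algorithm reads the stream in order and keeps a simplest explanation of what it has seen. It submits this explanation at the last moment that the budget permits.

**Algorithm 1:** Learning a cSFG over $k$ with budget $m$

1. **for** $N=0,1,2,\dots$ **do**
2. &emsp; $h\gets$ a stream of least order beginning with $\sigma_0,\dots,\sigma_{N-1}$
3. &emsp; **if** $N=m(\operatorname{ord}h)$ **then** submit $h$, and **return** $h$ if it is accepted
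4. &emsp; query $\sigma_N$

### 3.1. Correctness

**Theorem 4.** *Over any field and with the basic oracle, Algorithm 1 learns every stream of order $n$ using at most $m(n)$ membership queries and at most $E_m(n)$ equivalence queries.*

*Proof.* We always have $\operatorname{ord}h\le n$, since $\sigma$ is itself a candidate on line 2. When $N=m(n)\ge2n$, Lemma 1 gives $h=\sigma$, so $h$ is submitted and accepted.

Let $h_0,\dots,h_{e-1}=\sigma$ be the submitted hypotheses, of orders $\ell_0,\dots,\ell_{e-1}$. They are distinct, since $h_i$ is submitted only at $N=m(\ell_i)$. Both $h_i$ and $h_{i+1}$ agree with $\sigma$ on the first $m(\ell_i)$ elements. Lemma 1 therefore gives $\ell_{i+1}\ge m(\ell_i)-\ell_i+1$. By induction $\ell_i\ge n_i$. Hence $n\ge n_{e-1}$, which means $e\le E_m(n)$. ∎

The Berlekamp–Massey algorithm carries out line 2 with $O(n)$ field operations per element. Any budget $m(n)=O(n)$ thus costs $O(n^2)$ field operations.

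## 4. Complexity

We now show that Theorem 4 cannot be improved over $\mathbb R$ or $\mathbb C$. In Subsections 4.1–4.3, $k$ is one of these two fields. Manifolds and differentials are real or complex accordingly.

### 4.1. The Adversary

Fix a deterministic learner for the strong oracle. The adversary alternates between two moves. First it holds the order fixed and answers so that the equations imposed by the learner stay non-degenerate. Then, just as the learner is about to succeed, it adds a few faint new components to the target without changing any earlier answer. Non-degeneracy is what makes the second move possible over $\mathbb R$, where counting equations is not enough.

Let $\Lambda=(0,1)$ if $k=\mathbb R$, and $\Lambda=\{\lambda:0<|\lambda|<1\}$ if $k=\mathbb C$. Let $\Theta_\ell\subseteq k^{2\ell}$ be the open set of points $\theta=(c_1,\dots,c_\ell,\lambda_1,\dots,\lambda_\ell)$ with nonzero $c_i$ and distinct $\lambda_i\in\Lambda$. Such a point defines the stream
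$$\sigma(\theta)_j=\sum_{i=1}^{\ell}c_i\lambda_i^j$$
of order $\ell$. Its cSFG is a sum of $\ell$ loops with one register each. The set $\Theta_0$ is a single point, representing the zero stream.

A linear query $w$ evaluates the polynomial function
$$f_w(\theta)=\langle w,\sigma(\theta)\rangle=\sum_ic_i\,w(\lambda_i),$$
which depends linearly on $w$.

A *transcript* $H$ is a finite sequence of the learner's successive queries together with answers, none of which is "yes". A point $\theta$ is *consistent* with $H$ if all these answers are true of $\sigma(\theta)$. Consistency amounts to finitely many equations $f_w(\theta)=a$ and finitely many open conditions $\sigma(\theta)_j\ne h_j$. Put
$$K_H(\theta)=\bigcap_{w\text{ queried in }H}\ker df_w(\theta)\ \subseteq\ k^{2\ell}.$$

**Definition 5 (Patch, tight pair).** A *patch of order $\ell$* for $H$ is a nonempty submanifold $X\subseteq\Theta_\ell$ such that every $\theta\in X$ is consistent with $H$ and satisfies $K_H(\theta)\subseteq T_\theta X$.

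A pair $(H,\theta)$ is *tight of order $\ell$* if $\theta\in\Theta_\ell$ is consistent with $H$, $K_H(\theta)=0$, and the learner's next query after $H$ is the hypothesis $\sigma(\theta)$.

A tight pair describes a complete run on the target $\sigma(\theta)$, namely $H$ followed by one accepted hypothesis. This run has at least $2\ell$ linear queries, because $K_H(\theta)=0$.

**Lemma 6.** *If $H$ has a patch of order $\ell$, then there is a tight pair $(H',\theta)$ of order $\ell$ in which $H'$ equals or extends $H$.*

*Proof.* We continue the interaction while maintaining a patch $X$ for the current transcript. Extending the transcript can only shrink the spaces $K_H(\theta)$, and passing to an open subset of $X$ does not change its tangent spaces. There are four cases for the next query.

1. *It is a linear query $w$, and the differential of $f_w|_X$ vanishes everywhere.* Then $f_w|_X$ is locally constant. Answer with one of its values, and keep the open subset of $X$ on which that value is taken.

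2. *It is a linear query $w$, and the differential of $f_w|_X$ is nonzero at some $\theta_0\in X$.* Answer $f_w(\theta_0)$. Keep those points of $X$ where $f_w$ has this value and the differential of $f_w|_X$ is nonzero. They form a nonempty submanifold with tangent spaces $T_\theta X\cap\ker df_w(\theta)$, and hence a patch.

3. *It is a hypothesis $h$, and $\sigma(\theta)_j\ne h_j$ for some $\theta\in X$ and some $j$.* Answer $j$, and keep the open subset of $X$ on which this inequality holds.

4. *It is a hypothesis $h$, and $\sigma(\theta)=h$ for all $\theta\in X$.* Then $X$ is finite, since a stream determines its parameters up to permutation. Its tangent spaces are therefore zero, and any $\theta\in X$ forms a tight pair with the current transcript. We stop.

It remains to ensure that case 4 occurs. After each answer, shrink the new patch further to a nonempty open subset whose closure in that patch is compact. These compact closures are nested. If the interaction never stopped, they would have a common point $\theta$. All the answers would then be truthful for the target $\sigma(\theta)$, and the learner would never receive "yes" on it. This is impossible. ∎

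The next lemma is the heart of the argument. However the learner chooses its linear queries beyond the first $2\ell$, each of them costs the adversary only one more register. The differential computation is the one familiar from Terracini's lemma on secant varieties.

**Lemma 7.** *Let $(H,\theta)$ be tight of order $\ell$, with $t$ linear queries. Then $H$ has a patch of order $\ell'$ for every $\ell'\ge t-\ell+1$.*

*Proof.* Let $W\subseteq k[z]$ be the span of the linear queries in $H$. Since $K_H(\theta)=0$, the linear map $w\mapsto df_w(\theta)$ takes $W$ onto the dual of $k^{2\ell}$. Its kernel $W_0$ has dimension $s=\dim W-2\ell\le t-2\ell$. Put $d=\ell'-\ell$, so that $d\ge s+1$.

*Choosing the new components.* Let $\Lambda'=\Lambda\setminus\{\lambda_1,\dots,\lambda_\ell\}$. No nonzero polynomial vanishes on the infinite set $\Lambda'$, so evaluations at its points span the dual space $W_0^*$. Choose $\mu_1,\dots,\mu_s\in\Lambda'$ whose evaluations form a basis. Let $u_1,\dots,u_s\in W_0$ be the dual basis, so that $u_a(\mu_b)=\delta_{ab}$ for $a,b\le s$. Then choose $\mu_{s+1},\dots,\mu_d\in\Lambda'$ so that all the $\mu_b$ are distinct and
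$$u_a(\mu_{s+1})\ne0\qquad(1\le a\le s).$$

*Preserving the answers.* Define $F:k^{2\ell}\times k^d\to W^*$ by
$$F(\vartheta,\varepsilon)(w)=f_w(\vartheta)+\sum_{b=1}^d\varepsilon_b\,w(\mu_b).$$
Consider its partial differential at $(\theta,0)$ in the $2\ell+s$ variables $\vartheta,\varepsilon_1,\dots,\varepsilon_s$. Suppose that $w\in W$ annihilates the image. Then $df_w(\theta)=0$, so $w\in W_0$. Moreover $w(\mu_1)=\dots=w(\mu_s)=0$, so $w=0$. As $\dim W=2\ell+s$, this partial differential is bijective.

By the implicit function theorem, the solutions of $F(\vartheta,\varepsilon)=F(\theta,0)$ near $(\theta,0)$ form a graph. The coordinates $\varepsilon_{s+1},\dots,\varepsilon_d$ are free, and the others are differentiable functions of them.

*Obtaining order exactly $\ell'$.* Evaluate the equation $F(\vartheta,\varepsilon)=F(\theta,0)$ at $u_a$, and differentiate with respect to $\varepsilon_{s+1}$ at the origin. Since $df_{u_a}(\theta)=0$, we get
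$$\frac{\partial\varepsilon_a}{\partial\varepsilon_{s+1}}(0)=-u_a(\mu_{s+1})\ne0\qquad(1\le a\le s).$$
Take $\varepsilon_{s+1}$ small and nonzero, and the other free coordinates zero. Then $\varepsilon_1,\dots,\varepsilon_{s+1}$ are all nonzero. A further, sufficiently small change makes $\varepsilon_{s+2},\dots,\varepsilon_d$ nonzero as well.

Adjoining the pairs $(\varepsilon_b,\mu_b)$ to $\vartheta$ gives a point $\theta^*\in\Theta_{\ell'}$ that satisfies all the equations of $H$. We can take $\theta^*$ arbitrarily close to the point $\theta^\circ\in k^{2\ell'}$ obtained by adjoining the pairs $(0,\mu_b)$ to $\theta$.

*The patch.* Let $G:k^{2\ell'}\to W^*$ send a point $\xi$ to the functional $w\mapsto f_w(\xi)$. The map $F$ is a restriction of $G$, so $dG$ is surjective at $\theta^\circ$. The open conditions of $H$ also hold at $\theta^\circ$, which defines the stream $\sigma(\theta)$. Both properties persist at $\theta^*$ if it is close enough.

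Let $X$ be the set of points of $\Theta_{\ell'}$ that are consistent with $H$ and at which $dG$ is surjective. It contains $\theta^*$, and it is a level set of a submersion defined on an open set. Hence it is a submanifold with tangent spaces $\ker dG=K_H$, as required. ∎

**Proposition 8.** *Tight pairs of every order exist. If a tight pair of order $\ell$ describes a run with $t$ linear and $e$ equivalence queries, then for every $\ell'\ge t-\ell+1$ some tight pair of order $\ell'$ describes a run with at least $e+1$ equivalence queries.*

*Proof.* For the first claim, apply Lemma 6 to the empty transcript and the patch $\Theta_\ell$. For the second, apply Lemma 7 and then Lemma 6 to the given pair $(H,\theta)$. The new run begins with $H$ and the hypothesis $\sigma(\theta)$. Since $t\ge2\ell$, the new target has order $\ell'>\ell$. So this hypothesis is rejected, and another must follow. ∎

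### 4.2. The Exact Trade-off

**Theorem 9.** *Let $k$ be $\mathbb R$ or $\mathbb C$, and let $m:\mathbb N\to\mathbb N$. For either oracle, a deterministic learner with budget $m$ exists if and only if $m(n)\ge2n$ for all $n$. For every $n$, each such learner has a run on a target of order $n$ with at least $E_m(n)$ equivalence queries. Algorithm 1 attains this bound for all $n$ simultaneously.*

*Proof.* Theorem 4 gives the upper bounds. Conversely, take a deterministic learner with budget $m$. A tight pair of order $n$ shows that $m(n)\ge2n$.

Let $e=E_m(n)$. For $i<e-1$, choose $\ell_i\ge n_i$ attaining the minimum in Definition 3. Put $\ell_{e-1}=n\ge n_{e-1}$. Then
$$\ell_{i+1}\ge n_{i+1}=m(\ell_i)-\ell_i+1\qquad(i<e-1).$$
A run on a target of order $\ell_i$ has at most $m(\ell_i)$ linear queries. Proposition 8 therefore produces tight pairs of orders $\ell_0,\dots,\ell_{e-1}$ in turn. The first run has at least one equivalence query, so the last has at least $e$. ∎

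The table in the introduction follows by computing thresholds.

- For $m(n)=2n+s$, we get $n_i=i(s+1)$.
- For $m(n)=2n+\lfloor\sqrt{2n}\rfloor$, we get $n_i=i(i+1)/2$, because $\lfloor\sqrt{i(i+1)}\rfloor=i$.
- For $m(n)=\lfloor cn\rfloor$, we have $(c-1)n_i<n_{i+1}\le(c-1)n_i+1$, so $n_i=\Theta((c-1)^i)$. For $c=3$, we get $n_i=2^i-1$.
- For $m(n)=2n+n^2$, we have $n_{i+1}=n_i^2+n_i+1$, so $\log n_i=\Theta(2^i)$.

**Remark 10.** The main algorithm of Piotrovskaya et al. (2024) has budget $m(n)=2\max(n,1)$. Its thresholds are $0,2,3,4,\dots$, so $E_m(n)=n$ for $n\ge1$. Over $\mathbb R$ and $\mathbb C$, a deterministic learner therefore cannot save even one of its $n$ equivalence queries without a larger budget. More generally, $m(n)=2n+o(n)$ forces $n_{i+1}/n_i\to1$, and hence $E_m(n)/\log n\to\infty$. So the $O(\log n)$ bound of their doubling variant cannot be had with $2n+o(n)$ membership queries.

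### 4.3. The Total Number of Queries

A bound on the total lets the learner divide its queries differently on different targets. We therefore return to Proposition 8, together with an elementary estimate.

**Lemma 11.** *Let $\ell_0<\ell_1<\cdots$ and $t_0,t_1,\dots$ be natural numbers with $\ell_{i+1}\le t_i-\ell_i+1$. If $0\le\kappa<\sqrt8$, then $t_i+i+1>2\ell_i+\kappa\sqrt{\ell_i}$ for infinitely many $i$.*

*Proof.* Otherwise, for all large $i$,
$$\ell_{i+1}-\ell_i\le t_i-2\ell_i+1\le\kappa\sqrt{\ell_i}-i .$$
In particular $\sqrt{\ell_{i+1}}\le\sqrt{\ell_i}+\kappa/2$, so $a=\limsup_i\sqrt{\ell_i}/i$ is finite. For each $\delta>0$ we eventually have $\ell_{i+1}-\ell_i\le(\kappa(a+\delta)-1)\,i$. Summing gives $a^2\le(\kappa(a+\delta)-1)/2$. Letting $\delta\to0$, we find $2a^2-\kappa a+1\le0$. This is impossible when $\kappa^2<8$. ∎

**Theorem 12.** *Over any field, Algorithm 1 with budget $m(n)=2n+\lfloor\sqrt{2n}\rfloor$ makes at most $2n+\sqrt{8n}+1$ queries on every target of order $n$.*

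*Proof.* The thresholds are $i(i+1)/2$, so $E_m(n)\le\sqrt{2n}+1$. Now apply Theorem 4. ∎

Spacing by triangular numbers is familiar from jump search (Shneiderman, 1978). Here it gives the optimal constant.

**Theorem 13.** *Let $k$ be $\mathbb R$ or $\mathbb C$, and let $0\le\kappa<\sqrt8$. Every deterministic learner, even with the strong oracle, has for infinitely many $n$ a run on a target of order $n$ with more than $2n+\kappa\sqrt n$ queries.*

*Proof.* Start with a tight pair of order $\ell_0=0$. Given the $i$th pair, of order $\ell_i$ and with $t_i$ linear queries, apply Proposition 8 with $\ell_{i+1}=t_i-\ell_i+1>\ell_i$. The $i$th run has at least $t_i+i+1$ queries, so Lemma 11 applies. ∎

"Infinitely many $n$" cannot be replaced by "all large $n$". A learner that submits hypotheses only after $2,4,8,\dots$ elements makes $2n+O(\log n)$ queries whenever $n$ is a power of two.

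### 4.4. Algebraically Closed Fields

Over an algebraically closed field, counting equations does suffice, and the equations need not be linear. A *polynomial query* returns the value of a chosen polynomial in finitely many of the $\sigma_j$, such as the determinant of an observation table. Budgets now count these queries.

We use the following form of Krull's principal ideal theorem (Eisenbud, 1995, Theorem 10.2). Let $k$ be algebraically closed and $t<D$. If $t$ polynomial equations have a solution in a Zariski open subset of $k^D$, then they have infinitely many solutions in it.

**Theorem 14.** *Let $k$ be algebraically closed. Consider a deterministic learner with polynomial queries and counterexample indices.*

1. *Suppose it has budget $m$, where $m(n)\ge2n$ and $m(n)-n$ is nondecreasing. Then for every $n$ it has a run on a target of order at most $n$ with at least $E_m(n)$ equivalence queries.*
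2. *There are no constants $\kappa<\sqrt8$ and $C$ such that, for all $n$, it makes at most $2n+\kappa\sqrt n+C$ queries on all targets of order $n$.*

*Proof.* Define $\Theta_\ell$ as before, with $\Lambda=k\setminus\{0\}$. Let $V_\ell\subseteq\Theta_\ell$ be the set of points consistent with the current transcript. The adversary plays in phases, starting with order $\ell_0=0$.

In a phase of order $\ell$ it keeps $V_\ell$ nonempty. It answers a polynomial query according to any point of $V_\ell$. It rejects a hypothesis, with a suitable index, whenever some point of $V_\ell$ defines a different stream. The phase ends when the learner submits a hypothesis that cannot be rejected. The run so far is then a complete run on a target of order $\ell$, and $V_\ell$ is finite. By Krull's theorem, the number $t$ of polynomial queries so far is at least $2\ell$.

Pick $\theta\in V_\ell$ and put $d=t-2\ell+1$. Choose distinct $\mu_1,\dots,\mu_d\in\Lambda$ different from the $\lambda$-coordinates of $\theta$. Consider the pairs $(\vartheta,\varepsilon)\in\Theta_\ell\times k^d$ such that the $\lambda$-coordinates of $\vartheta$ avoid the $\mu_b$ and the stream
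$$j\mapsto\sigma(\vartheta)_j+\sum_b\varepsilon_b\mu_b^j$$
satisfies all answers given so far. These pairs are the solutions of $t$ equations in a Zariski open subset of $k^{t+1}$, and $(\theta,0)$ is one of them. So there are infinitely many, of which only finitely many have $\varepsilon=0$.

Hence $V_{\ell'}\ne\emptyset$ for some $\ell'$ with $\ell<\ell'\le t-\ell+1$. The next phase has order $\ell'$ and begins by rejecting the pending hypothesis. Thus, if phase $i$ ends, it gives a run of order $\ell_i$ with $t_i$ polynomial queries and at least $i+1$ equivalence queries, where
$$\ell_i<\ell_{i+1}\le t_i-\ell_i+1 .$$

For (1), monotonicity gives $\ell_i\le n_i$ by induction. If the first $E_m(n)$ phases end, we are done. If one of them does not, the budget bounds its polynomial queries. It then yields runs with arbitrarily many equivalence queries on targets of order at most $n$.

For (2), such a bound would force every phase to end. This contradicts Lemma 11, applied with a positive constant strictly between $\kappa$ and $\sqrt8$. ∎

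**Remark 15.** Theorem 14 fails over $\mathbb R$. There, a sum of squares of minors compares the rank of the matrix $(\sigma_{i+j})_{i,j<B}$ with a given number in one query. This rank $r$ is at most $n$, and equals $n$ once $B\ge n$. For $B=2,4,16,256,\dots$, a learner can find $r$ by binary search, read the first $2r$ elements and submit a stream of least order that fits them. This takes $2n+O(\log n)$ queries in total.

### 4.5. Randomised Learners

A randomised learner may use random choices and must succeed with probability one. The target is fixed before the choices are made. We first show that, with the basic oracle, neither randomness nor the choice of field removes the logarithm.

**Theorem 16.** *Let $k$ be any field. Suppose that a randomised learner for the basic oracle makes $O(n)$ queries in expectation on targets of order at most $n$. Then it makes $\Omega(\log n)$ equivalence queries in expectation on some such target. If $O(n)$ is replaced by a polynomial bound, it makes $\Omega(\log\log n)$.*

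*Proof.* Let $q:\mathbb N\to\mathbb N$ be a nondecreasing bound on the expected total number of queries. Put $b_0=0$ and $b_{i+1}=b_i+2q(b_i)+1$. Choose $j_1,\dots,j_r$ independently, with $j_i$ uniform in $\{b_{i-1},\dots,b_i-1\}$. Let $\tau^i$ be the stream with ones at $j_1,\dots,j_i$ and zeros elsewhere. It has order at most $b_i$.

Fix $i<r$. Condition on $j_1,\dots,j_i$ and on the learner's random choices, which together determine its run on $\tau^i$. Call a query of this run *lucky* if it reads one of the positions $j_{i+1},\dots,j_r$ or submits $\tau^r$. Each query is lucky with conditional probability at most $1/(2q(b_i)+1)$. After averaging, the probability that some query is lucky is below $1/2$.

If no query is lucky, the run on $\tau^r$ with the same random choices receives the same answers until it submits $\tau^i$. So each of the distinct streams $\tau^0,\dots,\tau^{r-1}$ is submitted in the run on $\tau^r$ with probability at least $1/2$. Some value of $\tau^r$ therefore costs at least $r/2$ equivalence queries in expectation.

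Finally, $b_r\le2^{O(r)}$ when $q$ is linear, and $b_r\le2^{2^{O(r)}}$ when $q$ is polynomial. Take the largest $r$ with $b_r\le n$. ∎

Algorithm 1 matches both bounds up to constant factors.

The situation changes when randomness is combined with composition. The next result adapts the idea of stopping after a random test, as used in sparse interpolation (Kaltofen and Lee, 2003) and sequential compressed sensing (Malioutov et al., 2010). It shows that determinism is essential in Theorems 9 and 13 for the strong oracle.

Call a stream *simple* if it has the form $\sum_ic_i\lambda_i^j$, with all $c_i,\lambda_i$ nonzero and no ratio $\lambda_i/\lambda_{i'}$ ($i\ne i'$) a root of unity. All the real targets of Subsection 4.1 are simple.

**Theorem 17.** *Let $k$ be $\mathbb R$ or $\mathbb C$, and let $g:\mathbb N\to\{1,2,\dots\}$ be nondecreasing and unbounded. There are randomised learners that succeed on every target and have the following costs on targets of order $n$.*

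1. *With linear queries: at most $2n+g(n)$ linear queries and $g(n)$ yes/no equivalence queries, with probability one.*
2. *With the basic oracle, if the target is simple: at most $2n+g(n)+1$ membership queries and $g(n)+1$ equivalence queries in expectation.*

*Proof.* Put $B_p=\max(\{1\}\cup\{n:g(n)\le p\})$. For each *stage* $p\ge1$, independently draw a random linear query $w_p$, specified below. Run Algorithm 1 with budget $2n$, starting in stage 1. Whenever it would submit a hypothesis $h$, do the following instead.

- Advance the stage $p$ until $B_p\ge\operatorname{ord}h$.
- Query $w_p$, unless this has been done already.
- Submit $h$ only if it *passes*, meaning $\langle w_p,h\rangle=\langle w_p,\sigma\rangle$. If it is rejected, advance to the next stage.

The target always passes, so the run ends after $2n$ consecutive elements have been read. Each stage adds at most one test and one equivalence query.

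At most $n$ wrong hypotheses are considered. They have orders below $n$ and do not depend on the random choices. A stage $p\ge g(n)$ has $B_p\ge n$, so it is left only if one of these hypotheses passes $w_p$.

For (1), choose $\rho$ uniformly in $[0,1]$ and put $w_p=\sum_{j<2B_p}\rho^{\,2B_p-1-j}z^j$. This amounts to feeding the black box into a one-register feedback loop of weight $\rho$ and reading one output. By Lemma 1, for $p\ge g(n)$ and a wrong hypothesis $h$, the value $\langle w_p,\sigma-h\rangle$ is a nonzero polynomial in $\rho$. So with probability one, stage $g(n)$ is never left.

For (2), we use the theorem of Szemerédi (1975). It gives a number $D_p$ such that every subset of $\{0,\dots,D_p-1\}$ of density at least $1/(2B_p)$ contains an arithmetic progression of length $2B_p$. Let $w_p$ be a membership query at a uniformly random index below $D_p$.

Let $p\ge g(n)$, and suppose that a wrong hypothesis $h$ agrees with $\sigma$ on such a progression $a,a+b,a+2b,\dots$ with $b\ge1$. The stream $(\sigma_{a+bj})_j$ has order $n$, because $\sigma$ is simple. The stream $(h_{a+bj})_j$ has order below $n$, as its matrix representation shows. They agree on $2B_p\ge2n$ initial elements, contradicting Lemma 1.

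Each wrong hypothesis therefore passes with probability at most $1/(2B_p)$, and some wrong hypothesis passes with probability at most $1/2$. These events are independent for different $p\ge g(n)$. Hence the expected final stage is at most $g(n)+1$. ∎

This result concerns queries only. The indices involved are very large when $g$ grows slowly.

## 5. Concluding Remarks

We have determined the exact trade-off between membership and equivalence queries for deterministic learning of closed signal flow graphs over $\mathbb R$ and $\mathbb C$. Reading the stream in order is optimal: distant elements, counterexample indices and composition with known graphs save nothing in the worst case. Not knowing the number of registers costs $\sqrt{8n}$ additional queries, up to lower-order terms.

Two questions remain open. The first is whether the $\sqrt n$ term is necessary over $\mathbb Q$ or over finite fields. The upper bound holds there, but our adversaries solve equations that need not have solutions in those fields. The second is whether a randomised learner with the basic oracle can avoid this term on all real targets. By Theorem 17, a lower bound would have to use targets that are not simple.
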